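# MAP Inference via ℓ2-Sphere Continuation: Worst-Case Guarantees for Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LS-LP reformulation of Wu, Shen, Zhang and Ghanem makes MAP inference continuous by intersecting the local polytope with a sphere. Its analysis concerns approximate KKT points and gives no bound on the value of the labeling found. We prove such bounds for binary pairwise models. We soften the consistency constraints, weight the sphere by degrees, and raise its multiplier in stages. Each stage may use any descent method that reaches a second-order stationary point. With small steps, every such run satisfies at least 0.696 times the optimal weight of couplings. This gives a deterministic polynomial-time Max-Cut algorithm with one scalar per vertex, and improves on the ratio 0.614 of spectral partitioning. If the optimum violates a fraction $\varepsilon$ of the weight, a second schedule, tuned to $\varepsilon$, violates $O(\sqrt\varepsilon)$. If the optimum has advantage $\gamma$ over a random labeling, every local maximum of a suitable $\ell_p$-sphere Lagrangian gives advantage $\Omega(\gamma/\log(2/\gamma))$. Both orders are optimal for polynomial-time algorithms under the Unique Games Conjecture. We also obtain an $O(\varepsilon^{0.44})$ bound for slow, degree-normalized mean-field annealing and for the classical model of the coherent Ising machine.

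## 1 Introduction

Maximum a posteriori (MAP) inference asks for the most probable labeling of a graphical model. The standard linear programming (LP) relaxation optimizes over the local marginal polytope [3], and its solution may be fractional. Wu, Shen, Zhang and Ghanem [1] showed that one $\ell_2$-sphere constraint removes every fractional point. They called the resulting problem LS-LP and attacked it with a perturbed ADMM algorithm. On frustrated grids, where the LP returns uniform marginals, it finds good labelings.

Exactness of the reformulation does not explain this. Every labeling is an isolated feasible point of LS-LP, so local optimality says nothing about its value. The question is whether local optimization that is pushed toward the sphere must find a good labeling. Max-Cut is a natural test, because no LP relaxation of polynomial size has a ratio bounded above $1/2$ [4].

We answer this question for *sphere continuation*. It starts from the uniform marginals, raises the multiplier of a degree-weighted sphere in stages, and descends to a second-order stationary point at each stage. Let $\varepsilon$ be the fraction of coupling weight that an optimal labeling violates. Our main inequality states that, for a suitable fixed perturbation, every such point satisfies

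$$\text{sphere penalty}\ \le\ (1-\kappa)\cdot\text{total energy}+\kappa\varepsilon,\qquad \kappa=0.4392\ldots$$

The left side is also the rate at which the energy grows with the logarithm of the multiplier. The inequality can therefore be integrated along any run.

There are three contributions.

1. For every binary pairwise model, sphere continuation with small steps has ratio at least $0.696$ for the satisfied weight, and can be carried out in polynomial time (Theorem 1).
2. Sphere methods match semidefinite programming up to constant factors at both ends of the approximation curve. A schedule tuned to $\varepsilon$ violates $O(\sqrt\varepsilon)$ (Theorem 2). An $\ell_p$-sphere tuned to $\gamma=1-2\varepsilon$ gives advantage $\Omega(\gamma/\log(2/\gamma))$ (Theorem 3). The latter also yields a guarantee for multi-label pairwise models (Corollary 1).
3. Mean-field annealing and the classical coherent Ising machine violate $O(\varepsilon^{0.44})$ when they are degree-normalized and follow local minima in steps of size $O(\varepsilon)$ (Theorem 4).

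These results concern descent to second-order points. They do not cover the particular ADMM iteration of [1].

## 2 Related Work

Enforcing integrality by a concave quadratic penalty goes back to Raghavachari [24]. The box and sphere formulation is due to Wu and Ghanem [2], and LS-LP [1] combines it with the local polytope. Introducing nonconvexity gradually is the principle of Hopfield–Tank networks [15], mean-field annealing [16], graduated nonconvexity [17] and coherent Ising machines [18]. Analyses of such relaxations treat random instances [19] or relate continuous local minima to one-flip minima [20]. We know of no earlier proof that these annealing methods have a worst-case Max-Cut ratio bounded above $1/2$.

Semidefinite programming gives ratio $0.878$ and violation $O(\sqrt\varepsilon)$ [5], and advantage $\Omega(\gamma/\log(2/\gamma))$ [6]. These are optimal under the Unique Games Conjecture [7, 8], and a recent preprint proves NP-hardness beyond the first constant [9]. Local optimization over vectors of large enough rank, followed by hyperplane rounding, approaches $0.878$ [14]. Our ratio is smaller than these.

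The closest algorithms avoid vector relaxations. Trevisan's recursive spectral partitioning [10] has ratio $0.531$, violation $O(\sqrt\varepsilon)$ and advantage $e^{-O(1/\gamma)}$. Soto [11] improved its analysis to $0.614$, the best ratio known to us in this class. Random walks [12] and a quadratic program [13] also beat $1/2$. Theorems 1 and 3 improve the ratio and the advantage, respectively.

Several ideas in our proofs have precedents. Subag [21] follows Hessian directions through growing spheres in random spin glasses. Testing a second variation with a function built from the solution is standard for stable phase interfaces [22]. The edge estimate in Lemma 2 is a Stroock–Varopoulos inequality. The reduction in Corollary 1 follows Håstad [23].

## 3 Background

### 3.1 Binary Pairwise Factor Graphs

Consider variables $z_i\in\{\pm1\}$ with finite unary and pairwise log potentials. Unary terms become couplings to one extra spin. After shifting, scaling and removing isolated variables, the log potential is

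$$\sum_{\alpha=\{i,j\}\in F}\omega_\alpha\sigma_\alpha z_iz_j,\qquad \omega_\alpha>0,\quad \sum_\alpha\omega_\alpha=1,\quad \sigma_\alpha\in\{\pm1\},$$

with $n$ spins and at most one factor per pair. A factor is *violated* if $z_i\ne\sigma_\alpha z_j$. Let $\operatorname{viol}(z)$ be the violated weight, so the log potential equals $1-2\operatorname{viol}(z)$. Fix a MAP labeling $z^*$ and put

$$\varepsilon=\operatorname{viol}(z^*),\qquad \gamma=1-2\varepsilon .$$

Max-Cut is the case $\sigma\equiv-1$. Satisfying the heaviest factor and choosing all other spins at random shows that $\gamma\ge1/|F|$.

We write $\mathbb E$ for the average over factors with weights $\omega$. The normalized degrees $\pi_i=\frac12\sum_{\alpha\ni i}\omega_\alpha$ sum to one. Put $\langle v\rangle=\sum_i\pi_iv_i$, $\langle v,w\rangle=\langle vw\rangle$ and $\|v\|^2=\langle v^2\rangle$. Products and scalar functions act coordinatewise. Orient each factor arbitrarily and define

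$$(Dv)_\alpha=v_i-\sigma_\alpha v_j,\qquad (Av)_i=\frac1{2\pi_i}\sum_{\alpha=\{i,j\}}\omega_\alpha\sigma_\alpha v_j,\qquad L=I-A .$$

Then $A$ is self-adjoint, $\|Av\|_\infty\le\|v\|_\infty$, and

$$\langle v,Lw\rangle=\tfrac12\mathbb E[Dv\,Dw],\qquad \operatorname{viol}(z)=\tfrac12\langle z,Lz\rangle=\tfrac12(1-\langle z,Az\rangle).$$

### 3.2 MAP Inference as LS-LP

The local polytope consists of probability vectors $\mu_i,\mu_\alpha$ with $\mu_i=M_{i\alpha}\mu_\alpha$, where $M_{i\alpha}$ is marginalization. Let $x_i\in[-1,1]$ be the mean of $\mu_i$, and define the *sphere defect*

$$u(x)=1-\|x\|^2\in[0,1].$$

It vanishes exactly at labelings. LS-LP minimizes $\mathbb E[2\mu_\alpha(\alpha\text{ is violated})]$ over the local polytope, subject to $u(x)=0$. When all weighted degrees are equal, this is the sphere of [1]. Otherwise it is a weighted sphere with the same feasible set.

## 4 MAP Inference via ℓ2-Sphere Continuation

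### 4.1 Perturbed Reformulation

Minimizing out the auxiliary vector in the perturbed problem of [1] replaces the consistency constraints by a quadratic penalty. We weight this penalty by $\omega$, keep each $\mu_i$ a probability vector, and attach a multiplier $t$ to the sphere. For $0<\eta\le2$, the objective is

$$\mathbb E\Big[2\mu_\alpha(\alpha\text{ is violated})+\frac2\eta\sum_{i\in\alpha}\|\mu_i-M_{i\alpha}\mu_\alpha\|_2^2\Big]+t\,u(x).\tag{1}$$

**Lemma 1.** The minimum of (1) over the factor marginals is

$$\mathcal E_{\eta,t}(x)=\mathbb E\,H_\eta(Dx)+t\,u(x),\qquad H_\eta(\xi)=\begin{cases}\xi^2/(2\eta),&|\xi|\le\eta,\\ |\xi|-\eta/2,&|\xi|>\eta.\end{cases}$$

*Proof.* Let $\mu_\alpha$ have means $b_i,b_j$, and put $r=b_i-\sigma_\alpha b_j$. An optimal coupling makes the first term $|r|$. The penalty is

$$\frac{(x_i-b_i)^2+(x_j-b_j)^2}{\eta}\ \ge\ \frac{(Dx-r)^2}{2\eta}.$$

The minimum of $|r|+(Dx-r)^2/(2\eta)$ is $H_\eta(Dx)$, attained with $r$ between $0$ and $Dx$. Moving $x_i$ and $\sigma_\alpha x_j$ equally toward each other attains it with means in $[-1,1]$. ∎

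For $\eta=2$, the objective on the box $[-1,1]^n$ is

$$\mathcal E_{2,t}(x)=\tfrac12\langle x,Lx\rangle+t(1-\|x\|^2).\tag{2}$$

This is also a Lagrangian of the $\ell_2$-box formulation [2].

### 4.2 Stable Points

Let $U(x)=\{i:|x_i|<1\}$ and

$$Q_x(v)=\frac1{2\eta}\mathbb E\big[\mathbf 1\{|Dx|\le2\eta\}(Dv)^2\big]-t\|v\|^2 .$$

The derivative $H_\eta'$ is $1/\eta$-Lipschitz, and constant on each side of $[-\eta,\eta]$. Hence

$$\mathcal E_{\eta,t}(x+v)\le\mathcal E_{\eta,t}(x)+d\mathcal E_{\eta,t}(x)[v]+Q_x(v)\qquad\text{if }\|v\|_\infty\le\eta/2.\tag{3}$$

**Definition 1.** A point $x\in[-1,1]^n$ is *$\tau$-stable* for $(\eta,t)$ if every $v$ supported on $U(x)$ satisfies

$$|d\mathcal E_{\eta,t}(x)[v]|\le\tau\|v\|,\qquad Q_x(v)\ge-\tau\|v\|^2 .$$

It is *stable* if this holds with $\tau=0$.

By (3), every local minimizer on the box is stable. No condition is imposed on coordinates that have reached $\pm1$.

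## 5 Continuation Algorithm for LS-LP

**Algorithm 1.** The input is a nondecreasing schedule $(\eta_j,t_j)_{j=1}^J$ with $\eta_J\le2$ and $\eta_Jt_J\ge1$, together with tolerances $\tau_j$. Write $\mathcal E_j=\mathcal E_{\eta_j,t_j}$.

1. Set $x^0=0$.
2. For $j=1,\dots,J-1$, find any $\tau_j$-stable point $x^j$ for $(\eta_j,t_j)$ with $\mathcal E_j(x^j)\le\mathcal E_j(x^{j-1})$.
3. Starting from $x^{J-1}$, minimize $\mathcal E_J$ once in each coordinate, choosing an endpoint of $[-1,1]$. Return the resulting labeling $x^J$.

The function $\mathcal E_{\eta,t}(x)-\pi_i(1/\eta-t)x_i^2$ is concave in $x_i$. Thus $\mathcal E_J$ is concave in each coordinate, and Step 3 is a descent step. Since $H_{\eta_J}(2)\ge1$,

$$\operatorname{viol}(x^J)\le\mathcal E_J(x^J)\le\mathcal E_J(x^{J-1}).\tag{4}$$

### 5.1 The Sub-Problem for η = 2

Let $U=U(x)$. Suppose first that $(L-2tI)_{UU}$ is not positive definite. Choose a nonzero direction on $U$ with nonpositive curvature and nonpositive slope, and follow it until a coordinate reaches $\pm1$.

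Otherwise, move toward the unique minimizer of (2) with the coordinates outside $U$ fixed. Stop early if a coordinate reaches $\pm1$.

Neither move raises the energy, and each either shrinks $U$ or ends at a stable point. The set $U$ never grows. A whole run with $\tau_j=0$ therefore takes at most $n+J$ moves, each costing $O(n^3)$ arithmetic operations.

### 5.2 The Sub-Problem for General η

Let $g$ be the gradient restricted to $U$. If $\|g\|>\tau$, the step $-\eta g/4$ lowers the energy by at least $\eta\tau^2/8$, because $\mathbb E(Dg)^2\le4\|g\|^2$.

If the second condition of Definition 1 fails, an approximate eigenvector gives $v$ on $U$ with $Q_x(v)\le-\tau\|v\|^2/2$. Scale it to $\|v\|_\infty=\eta/2$ and choose its sign so that the slope is nonpositive. By (3), this step lowers the energy by at least $\tau\eta^2\pi_{\min}/8$.

A step that is cut short by the box shrinks $U$ and does not raise the energy. The energy lies in $[0,t+2]$. So a $\tau$-stable point is reached in a number of steps polynomial in $n$, $t$, $1/\eta$, $1/\tau$ and $1/\pi_{\min}$.

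## 6 Approximation Analysis

Let $y_0=1.19967\ldots$ be the positive root of $y\tanh y=1$. Put

$$s=\sinh y_0,\qquad \kappa=s^{-2}=0.43922\ldots,\qquad \Gamma(\delta)=\frac{\delta^\kappa-\kappa\delta}{1-\kappa}\quad(0\le\delta\le1),$$

and $\Gamma(\delta)=1$ for $\delta\ge1$.

**Theorem 1.** Take any binary pairwise model in the form of Section 3.1. Let $\eta_j=2$, $\tau_j=0$ and $0=t_0<t_1<\dots<t_J=\frac12$, with steps at most $h$. Every run of Algorithm 1 satisfies

$$\operatorname{viol}(x^J)\le\tfrac12\Gamma(2\varepsilon+2h)\le1.21\,(\varepsilon+h)^\kappa .$$

If $h\le10^{-4}$, then

$$1-\operatorname{viol}(x^J)\ge0.696\,(1-\varepsilon).$$

With equal steps $h=10^{-4}$, such a run can be computed in $O(n^4)$ arithmetic operations.

A smaller perturbation keeps the objective closer to the LP, and gives the optimal exponent.

**Theorem 2.** Let $0<a\le1$, $\eta_j=2^ja$, $t_j=4^ja$ and $\tau_j=2^{-j}a$. Let $J\ge1$ be the first index with $\eta_Jt_J\ge1$. On any binary pairwise model, every run of Algorithm 1 satisfies

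$$\operatorname{viol}(x^J)\le C_0\,(a+\varepsilon/a),$$

where $C_0$ is an absolute constant. This is $O(\sqrt\varepsilon)$ when $a$ is within a factor two of $\sqrt\varepsilon$. A run can be computed in time polynomial in $n$, $1/a$ and $1/\pi_{\min}$.

When $\varepsilon$ is unknown, one can try powers of two for $a$ and keep the best labeling.

*Proof structure.* Both proofs have three steps, given in Appendices A.1–A.4.

1. The unknown labeling $z^*$, multiplied by an even function of $x$ that vanishes at $\pm1$, is an admissible direction in Definition 1.
2. Stability in this direction, together with stationarity, bounds $t\,u(x)$ in terms of the energy and $\varepsilon$.
3. Raising $t$ increases the energy at rate $u(x)$, so this bound can be summed over the run.

## 7 Other Spheres and Annealing Methods

### 7.1 The ℓp-Sphere

When $\gamma$ is small, Theorem 1 gives an advantage only of order $\gamma^2$, even as $h\to0$. The $\ell_p$-sphere of [2] does better and needs no continuation. Its degree-weighted Lagrangian, with the multiplier fixed by scaling, is

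$$\Phi_p(x)=\langle x,Ax\rangle-\frac2p\langle|x|^p\rangle,\qquad x\in\mathbb R^n .$$

**Theorem 3.** Let $p\ge4$. Every local maximizer $x$ of $\Phi_p$ lies in $[-1,1]^n$. One pass of coordinate ascent on $\langle x,Ax\rangle$ turns it into a labeling $z$ with

$$1-2\operatorname{viol}(z)\ \ge\ \langle x,Ax\rangle\ \ge\ \Big(\frac\gamma{p-1}\Big)^{p/(p-2)} .$$

If $p\ge4+\ln(1/\gamma)$, the right side is at least $\gamma/(23p)$.

*Proof.* Stationarity gives $Ax=|x|^{p-2}x$. Hence $\|x\|_\infty^{p-1}\le\|x\|_\infty$, so $x$ lies in the box. It also gives $M:=\langle x,Ax\rangle=\langle|x|^p\rangle$. The second-order condition in direction $z^*$ and Jensen's inequality give

$$\gamma=\langle z^*,Az^*\rangle\le(p-1)\langle|x|^{p-2}\rangle\le(p-1)M^{(p-2)/p}.$$

The form $\langle x,Ax\rangle$ is affine in each coordinate, so moving each coordinate to its better endpoint does not lower it.

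For the last claim, $\gamma^{2/(p-2)}\ge e^{-2}$, $(p-1)^{2/(p-2)}\le3$ and $3e^2<23$. ∎

Approximate stationarity suffices. Suppose that $x$ is in the box and that the gradient norm and the largest Hessian eigenvalue are at most $2\tau$, with $\tau<\gamma$. The same proof gives

$$\langle x,Ax\rangle\ge\Big(\frac{\gamma-\tau}{p-1}\Big)^{p/(p-2)}-\tau .$$

Clipping to the box never lowers $\Phi_p=-\langle x,Lx\rangle+\langle x^2-\frac2p|x|^p\rangle$. Within distance $1/p$ of the box, its second and third derivatives are bounded polynomially in $p$ and $1/\pi_{\min}$. Gradient and curvature steps therefore reach such a point in time polynomial in $n$, $p$, $1/\tau$ and $1/\pi_{\min}$.

**Corollary 1.** Consider a pairwise model with finite potentials and $n\ge2$ variables, each with at most $k$ states. Let AVG be the mean log potential of a uniformly random labeling. From any local maximizer of an associated function $\Phi_p$, one obtains in polynomial time a labeling of value at least

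$$\mathrm{AVG}+\Omega\Big(\frac{\mathrm{MAP}-\mathrm{AVG}}{k^2\log(nk)}\Big).$$

*Proof.* Let variable $i$ have $k_i$ states. For $x_{ia}\in[-1,1]$ with mean $\bar x_i$ over $a$, the vector

$$\mu_i(a)=\frac1{k_i}+\frac{x_{ia}-\bar x_i}{2k}$$

is a distribution. Under the product distribution, the expected log potential is

$$\mathrm{AVG}+\frac{\ell(x)}{2k}+\frac{q(x)}{4k^2},$$

with $\ell$ linear and $q$ a multilinear quadratic form. At the indicator vector $x$ of a MAP labeling, $\ell(x)+q(x)=\mathrm{MAP}-\mathrm{AVG}$. So one of $\pm x$ gains at least $(\mathrm{MAP}-\mathrm{AVG})/(4k^2)$, and by multilinearity so does some sign vector.

This is a binary pairwise model on at most $nk+1$ spins. Since $\gamma\ge1/|F|$, Theorem 3 applies with $p=4+2\ln(nk+1)$. Finally, fix the original variables one at a time by conditional expectations. ∎

### 7.2 Mean-Field Annealing and Coherent Ising Machines

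Let $R(x)=\int_0^x\operatorname{artanh}\xi\,d\xi$. The mean-field free energy, with entropy weighted by degrees, is

$$\mathcal F_T(x)=\tfrac12(1-\langle x,Ax\rangle)+T\langle R(x)\rangle .$$

The classical model of a coherent Ising machine [18], with pump rate $t$ and couplings $A$, is $\dot y=(t-1)y-y^3+Ay$. For fixed $t>0$ and $y=\sqrt t\,x$, it is the gradient flow of

$$\mathcal C_t(x)=\tfrac12\langle x,Lx\rangle+\tfrac t4\langle(1-x^2)^2\rangle .$$

**Theorem 4.** In both statements, $x^0=0$, the parameter changes in steps of at most $h$, and $x^j$ is no worse than $x^{j-1}$ for the objective of stage $j$.

(i) Let $1=T_0>\dots>T_J=0$. Let $x^j$ be a local minimizer of $\mathcal F_{T_j}$ on the box for $0<j<J$, and let $x^J$ be a labeling. Then, for an absolute constant $C_1$,

$$\operatorname{viol}(x^J)\le\min\{\tfrac12,\ C_1(\varepsilon+h)^{0.44}\}.$$

(ii) Let $0=t_0<\dots<t_J=1$, and let $x^j$ be a local minimizer of $\mathcal C_{t_j}$ on $\mathbb R^n$ for $j\ge1$. Then

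$$\operatorname{viol}(\operatorname{sign}x^J)\le29(\varepsilon+h)^{0.44}.$$

The proof is in Appendix A.5. For $h$ below an absolute constant, (i) gives a Max-Cut ratio bounded above $1/2$: use the second bound when $\varepsilon$ is small, and the first otherwise.

### 7.3 Discussions

**Second-order conditions are needed.** The uniform point $x=0$ is a KKT point at every stage, so a first-order guarantee allows Step 2 to make no progress.

**The perturbation is needed.** On a connected model with $\varepsilon>0$, the unperturbed term $\mathbb E|Dx|$ is a norm. The uniform point is then a strict local minimizer for every $t$. The perturbation, introduced in [1] to obtain convergence, also removes this trap.

**Unweighted spheres.** Appendices A.1–A.3 remain valid up to (8) with uniform weights $\pi$, if $L$ is defined by $\langle v,Lw\rangle=\frac12\mathbb E[Dv\,Dw]$. The run must then continue to $t=\rho/2$, where $\rho$ is the ratio of the largest weighted degree to the average. The bound becomes $1.21\,\rho^{1-\kappa}(\varepsilon+h)^\kappa$.

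**Sharpness.** The constant $\kappa$ is best possible in the main inequality, even when $\varepsilon=0$ (Appendix A.6). We do not claim that a whole run attains the exponent $\kappa$ or the ratio $0.696$.

## 8 Conclusions

On binary pairwise models, second-order descent on a perturbed, degree-weighted LS-LP is an approximation algorithm when the sphere multiplier is raised gradually. Its ratio exceeds that of every polynomial-size LP relaxation, and the best bound known for spectral partitioning. A tuned perturbation and a tuned $\ell_p$-sphere match semidefinite programming up to constants at the two ends of the approximation curve. The exact ratio, higher-order factors, and a guarantee for the ADMM iteration itself are not settled here.

## Appendix A: Approximation Analysis

### A.1 Test Directions

**Lemma 2.** Let $\varphi$ be even and $C^1$, and let $G(b)=\int_0^b\varphi'(\xi)^2d\xi$. For any $x$, the direction $v=z^*\varphi(x)$ satisfies

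$$\langle v,Lv\rangle\le\langle G(x),Lx\rangle+2\varepsilon\max_i\varphi(x_i)^2 .$$

*Proof.* On a factor that $z^*$ satisfies, $(Dv)^2=(\varphi(x_i)-\varphi(x_j))^2$. On a violated factor there is an additional term $4\varphi(x_i)\varphi(x_j)$. By Cauchy–Schwarz,

$$(\varphi(b)-\varphi(b'))^2\le(b-b')(G(b)-G(b')).\tag{5}$$

Take $b=x_i$ and $b'=\sigma_\alpha x_j$. Since $\varphi$ is even and $G$ is odd, this reads

$$(\varphi(x_i)-\varphi(x_j))^2\le Dx\cdot D(G(x)).$$

Average over the factors and divide by two. ∎

### A.2 The Main Inequality

**Lemma 3.** If $x$ is stable for $(2,t)$, then

$$t\,u(x)\le(1-\kappa)\,\mathcal E_{2,t}(x)+\kappa\varepsilon .\tag{6}$$

*Proof.* For $b\in[-1,1]$, define $y\in[-y_0,y_0]$ by $\sinh y=sb$, and set

$$\varphi(b)=\cosh y-y\sinh y,\qquad G(b)=s\big[(y^2+2)\sinh y-2y\cosh y\big].$$

Since $dy/db=s/\cosh y$, we have $\varphi'=-sy$ and $G'=s^2y^2=(\varphi')^2$. The function $\varphi$ is even and strictly concave, with $\varphi(0)=1$. The definition of $y_0$ gives $\varphi(\pm1)=0$. Expanding,

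$$\varphi(b)^2-bG(b)=\cosh^2y-2\sinh^2y=1-s^2b^2 .\tag{7}$$

In particular, $G(\pm1)=\pm(s^2-1)$.

The direction $v=z^*\varphi(x)$ is supported on $U(x)$. Stability and Lemma 2 give

$$2t\langle\varphi(x)^2\rangle\le\langle v,Lv\rangle\le\langle G(x),Lx\rangle+2\varepsilon .$$

Let $g=Lx-2tx$ be the gradient of (2). Substituting $Lx=2tx+g$ and using (7),

$$2t(1-s^2\|x\|^2)\le\langle G(x),g\rangle+2\varepsilon .$$

The gradient vanishes on $U(x)$, and $G(x_i)=(s^2-1)x_i$ outside $U(x)$. Hence

$$\langle G(x),g\rangle=(s^2-1)\langle x,g\rangle=2(s^2-1)(\mathcal E_{2,t}(x)-t).$$

Together these give $s^2t\,u(x)\le(s^2-1)\mathcal E_{2,t}(x)+\varepsilon$. Divide by $s^2$. ∎

### A.3 Proof of Theorem 1

Put $\beta=\varepsilon+h$, and let $e(t)=\mathcal E_{2,t}(x^j)$ for $t_j\le t<t_{j+1}$. This function starts at zero, has slope $u(x^j)\le1$, and jumps only downward. Thus $e(t)\le t$.

Inequality (6) holds at each $x^j$ with $j<J$, trivially so for $j=0$. Since $e(t)=e(t_j)+(t-t_j)u(x^j)$, on each interval we have

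$$t\,e'(t)\le(1-\kappa)e(t_j)+\kappa\varepsilon+(t-t_j)u(x^j)\le(1-\kappa)e(t)+\kappa\beta .$$

It follows that $t^{\kappa-1}[(1-\kappa)e(t)+\kappa\beta]$ is nonincreasing. At $t=\beta$ it is at most $\beta^\kappa$, so

$$e(t)\le\frac{\beta^\kappa t^{1-\kappa}-\kappa\beta}{1-\kappa}\qquad(t\ge\beta).\tag{8}$$

If $\beta<\frac12$, letting $t\uparrow\frac12$ and using (4) gives $\operatorname{viol}(x^J)\le\frac12\Gamma(2\beta)$. If $\beta\ge\frac12$, the same bound follows from $e(t)\le t$. The second bound in the theorem uses $2^{\kappa-1}/(1-\kappa)<1.21$.

For the ratio, put $r=0.696$, $c=(1-\kappa)/\kappa=1.2767\ldots$ and $\lambda=1+rc$. The weighted AM–GM inequality gives

$$\delta^\kappa\le\kappa\lambda\delta+(1-\kappa)\lambda^{-1/c}.$$

Hence $\Gamma(\delta)\le r\delta+\lambda^{-1/c}$ on $[0,1]$, and therefore for all $\delta\ge0$. Numerically, $\lambda^{-1/c}<0.6078$. Thus

$$1-\operatorname{viol}(x^J)\ge0.6961-r(\varepsilon+h)\ge r(1-\varepsilon)$$

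when $h\le10^{-4}$. The operation count follows from Section 5.1 with $J=5000$. ∎

### A.4 Proof of Theorem 2

**Lemma 4.** If $x$ is $\tau$-stable for $(\eta,t)$, $t>0$ and $B\ge\mathcal E_{\eta,t}(x)+\tau$, then

$$(t\,u(x))^2\le4B\Big(\frac{4\eta B}t+\frac{2\varepsilon}\eta+\tau\Big).$$

*Proof.* Write $U=U(x)$ and $\nu=\sum_{i\in U}\pi_i$. We first bound $\nu$.

If $|x_i|=1$, then $x_i\,Dx\ge0$. If $|x_j|=1$, then $-\sigma_\alpha x_j\,Dx\ge0$. Therefore, on every factor,

$$H_\eta'(Dx)\,D(x\mathbf 1_U)\le H_\eta'(Dx)\,Dx\le2H_\eta(Dx).$$

Stationarity in direction $x\mathbf 1_U$ gives $2t\langle x^2\mathbf 1_U\rangle\le2\mathbb EH_\eta(Dx)+\tau$. Since $\nu=\langle x^2\mathbf 1_U\rangle+u(x)$, we obtain $t\nu\le B$.

Now take $v=z^*(1-|x|)$, which is supported on $U$. On factors satisfied by $z^*$ we have $|Dv|\le|Dx|$, and on the others $|Dv|\le2$. Moreover, $Dv$ vanishes outside the factors that meet $U$, whose total weight is at most $2\nu$. Thus $Q_x(v)\ge-\tau$ implies

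$$t\|v\|^2\le4\eta\nu+2\varepsilon/\eta+\tau .$$

Finally, $u(x)\le2\langle|v|\rangle\le2\sqrt\nu\,\|v\|$. Square this and substitute the two bounds. ∎

Put $b=a+\varepsilon/a$ and $B_j=\mathcal E_j(x^j)+b$. We have $\eta_j/t_j=2^{-j}$ and $2\varepsilon/\eta_j+\tau_j\le2^{1-j}B_j$. For $1\le j<J$, Lemma 4 therefore gives

$$t_j\,u(x^j)\le5\cdot2^{-j/2}B_j .$$

Since $H_\eta$ is nonincreasing in $\eta$,

$$B_{j+1}\le B_j+3t_j\,u(x^j)\le(1+15\cdot2^{-j/2})B_j .$$

Also $B_1\le t_1+b\le5b$, and the infinite product of these factors converges. The bound now follows from (4).

The schedule is admissible because $\eta_J\le2a^{1/3}\le2$. It has $O(\log(2/a))$ stages, and Section 5.2 gives the running time. ∎

### A.5 Proof of Theorem 4

Both objectives have the form $\frac12\langle x,Lx\rangle+\langle W(x)\rangle$ with $W$ even. Put $f=-W'$. At an interior local minimizer, $Lx=f(x)$ and $\langle v,Lv\rangle\ge\langle f'(x)v^2\rangle$ for all $v$. The objective then equals $\langle xf(x)/2+W(x)\rangle$, and Lemma 2 gives

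$$\langle S(x)\rangle\le2\varepsilon\max_i\varphi(x_i)^2,\qquad S=f'\varphi^2-Gf .\tag{9}$$

We will use the polynomial

$$\psi(r)=0.06-0.44r+\tfrac56r^2 .$$

It is positive because $0.44^2<0.2$.

**Part (ii).** Here $f(b)=tb(1-b^2)$. At a coordinate of largest magnitude, $x_i(Lx)_i\ge0$, so $x$ lies in the box. Take $\varphi(b)=1-b^2$ and $G(b)=4b^3/3$. With $r=b^2$,

$$W=\tfrac t4(1-r)^2,\qquad \tfrac{bf}2+W=\tfrac t4(1-r)(1+r),\qquad S=t(1-r)(1-4r+\tfrac53r^2).$$

Therefore

$$0.56\big(\tfrac{bf}2+W\big)+\tfrac S8-W=\tfrac t4(1-r)\psi(r)\ge0 .$$

By (9), $\langle W(x)\rangle\le0.56\,\mathcal C_t(x)+0.44\,\varepsilon$. This is (6) with $\kappa$ replaced by $0.44$ and $u$ by $\frac14\langle(1-x^2)^2\rangle$. The argument for (8) gives

$$\mathcal C_1(x^J)\le(\varepsilon+h)^{0.44}/0.56 .$$

On a factor violated by $\operatorname{sign}x$, we have $|Dx|=|x_i|+|x_j|$. So either $(Dx)^2/4\ge1/16$, or $W\ge9/64$ at both ends when $t=1$. Hence $\operatorname{viol}(\operatorname{sign}x)\le16\,\mathcal C_1(x)$, which proves (ii).

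**Part (i).** Lowering $T$ does not raise $\mathcal F_T$, so

$$\operatorname{viol}(x^J)=\mathcal F_0(x^J)\le\mathcal F_1(0)=\tfrac12 .$$

For the other bound, $W_T(b)=\frac12(1-b^2)+TR(b)$ and $f(b)=b-T\operatorname{artanh}b$. For $0<T<1$, put $t=1-T$ and let $m$ be the positive zero of $f$. It minimizes $W_T$. Set $m=1$ at $T=0$.

Local minimizers are interior because $R'$ diverges at $\pm1$. The maximum argument above gives $\|x\|_\infty\le m$. Let $P(b)=\frac b2\operatorname{artanh}b-R(b)$. At a local minimizer, define

$$e=\mathcal F_T(x)-W_T(m)=T\langle P(m)-P(x)\rangle,\qquad d=R(m)-\langle R(x)\rangle .$$

Let $\Delta_j=T_j-T_{j+1}$. Descent and the inequality $W_{T_j}(m_j)\le W_{T_j}(m_{j+1})$ give

$$e_{j+1}\le e_j+\Delta_j\big(d_j+R(m_{j+1})-R(m_j)\big).\tag{10}$$

This includes the last step, with $e_J=\operatorname{viol}(x^J)$.

*Near $T=1$.* Here $T=m/\operatorname{artanh}m$, so $t=m^2/3+O(m^4)$ and $m^2$ is analytic in $t$. Take $\varphi(b)=m-b^2/m$ and put $r=b^2/m^2$.

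The three functions $t(R(m)-R(b))$, $T(P(m)-P(b))$ and $S(b)$ are analytic in $(m^2,r)$ near $\{0\}\times[0,1]$, and they vanish at $r=1$. Their leading terms are, respectively,

$$\tfrac{m^4}6(1-r),\qquad \tfrac{m^4}{12}(1-r)(1+r),\qquad \tfrac{m^4}3(1-r)(1-4r+\tfrac53r^2).$$

Hence, uniformly for $r\in[0,1]$,

$$1.56\,T(P(m)-P(b))+\tfrac18S(b)-t(R(m)-R(b))=\tfrac{m^4}{12}(1-r)\big(\psi(r)+O(m^2)\big).$$

This is nonnegative for $t\le t_*$, where $t_*<\frac14$ is a small absolute constant. By (9),

$$t\,d\le1.56\,e+O(\varepsilon t)\qquad(t\le t_*).$$

Put $\beta=\varepsilon+h$. We may assume $\beta\le t_*/2$, since otherwise the claim holds for large $C_1$. At the first index with $t_j\ge\beta$, we have $e_j\le T_jP(m_j)=O(\beta^2)$. While $t_j\le t_*$, (10) and Bernoulli's inequality give

$$e_{j+1}\le(t_{j+1}/t_j)^{1.56}\,e_j+O(\beta\Delta_j).$$

Divide by $t_{j+1}^{1.56}$ and sum. At the first index with $t_j>t_*$,

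$$e_j=O\Big(\beta^{0.44}+\beta\int_\beta^\infty t^{-1.56}dt\Big)=O(\beta^{0.44}).$$

*The remaining temperatures.* With $b=\tanh y$,

$$\frac{P'(b)}{R'(b)}=\frac12\Big(\frac{\sinh2y}{2y}-1\Big),$$

which is positive and increasing for $b>0$. Therefore, for $|b|\le m$,

$$R(m)-R(b)\le\frac{R(m)}{P(m)}\big(P(m)-P(b)\big).$$

We have $R(m)\le\ln2$. The quantity $TP(m)=\frac12-\min W_T$ is positive and increases as $T$ decreases. So $d=O(e)$ uniformly for $t\ge t_*$.

In (10), $\sum_j\Delta_j\le1$ and $\sum_j\Delta_j(R(m_{j+1})-R(m_j))\le h\ln2$. Thus $e_J=O(\beta^{0.44}+h)=O(\beta^{0.44})$. ∎

### A.6 Sharpness of the Main Inequality

**Proposition 1.** There are models with $\varepsilon=0$, and local minimizers $x$ of (2) with positive energy, for which $t\,u(x)/\mathcal E_{2,t}(x)$ is arbitrarily close to $1-\kappa$.

*Proof.* Use the function $\varphi$ of Lemma 3. For $|k|\le N$, put $b_k=k/N$ and $\mathbf p_k=(b_k,\varphi(b_k))$. For $-N\le k<N$, put

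$$c_k=\big(\varphi(b_k)b_{k+1}-\varphi(b_{k+1})b_k\big)^{-1},$$

which is positive by concavity.

For $|k|<N$, the vector $c_k\mathbf p_{k+1}+c_{k-1}\mathbf p_{k-1}$ has zero determinant with $\mathbf p_k$. Hence there is a scalar $\lambda_k$ with

$$c_k(\mathbf p_k-\mathbf p_{k+1})+c_{k-1}(\mathbf p_k-\mathbf p_{k-1})=\lambda_k\mathbf p_k .$$

Apply the linear functional that equals one on the tangent line at $\mathbf p_k$. By strict concavity it is less than one at $\mathbf p_{k\pm1}$, so $\lambda_k>0$. At the ends, choose any $\lambda_{\pm N}>c_{N-1}/N$.

Take two copies of the path with weights $c_k$, and let all signs be $+1$. For large $\Lambda$, join the two copies of vertex $k$ by an edge that makes their degrees equal to $\Lambda\lambda_k$. Normalize the weights, put $x=b_k$ on both copies of $k$, and let $2t=1/\Lambda$.

Both $x$ and $\varphi(x)$ solve $Lv=2tv$ on $U(x)$. The vector $\varphi(x)$ is positive on $U(x)$ and zero elsewhere. By Perron–Frobenius, $2t$ is the least eigenvalue of $L_{UU}$. At the saturated coordinates, $x_ig_i<0$ by the choice of $\lambda_{\pm N}$. So $x$ is a local minimizer on the box.

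Every step in the proof of Lemma 3 is now an equality, except (5). Since $\varphi'$ is Lipschitz and $|Dx|\le1/N$, the loss in (5) is $O(N^{-2})(Dx)^2$ on each factor. Hence

$$t\,u(x)\ge\big(1-\kappa-O(N^{-2})\big)\,\mathcal E_{2,t}(x).\qquad∎$$
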